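\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, booktabs, natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Estimating Conditional-Coverage Variance\\ without Estimating Conditional Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance of the input-conditional coverage bounds the fraction of inputs on which a conformal predictor undercovers.
Existing estimators first learn the coverage as a function of the input, which cannot be done uniformly well without restricting that function.
We show that, in regression, information about the shape of the noise makes this step unnecessary.
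For Gaussian noise with arbitrary heteroskedasticity, a closed-form function of the conformity scores estimates the variance at the minimax rate $n^{-1/2}+\kappa^4$ in any dimension, where $\kappa$ is the standardized $L_4$ error of the point predictor.
If the point predictor is arbitrary and the noise level is known, the minimax rate is $n^{-1/4}(\log n)^{-3/2}$.
For residuals that are only unimodal at zero, we find the smallest variance bound that data can certify.
The variance is exceptional in this respect: with Gaussian noise and $\kappa=0$, the minimax rate for the mean absolute coverage error is $1/\log n$.
\end{abstract}

\section{Introduction}

Given a point predictor $f$ and a calibration set $D$, inductive conformal regression and its normalized variants return intervals
\begin{equation}
\label{interval}
\Gamma_\alpha(X)=[f(X)-q(X),\,f(X)+q(X)]
\end{equation}
that contain the label $Y$ with probability at least $1-\alpha$.
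This constrains only the mean of the conditional coverage
\[
P_D=p_D(X)=\P\{Y\in\Gamma_\alpha(X)\mid X,D\},
\]
and informative pointwise guarantees cannot hold for all distributions \citep{vovk,lei}.

\citet{colombo} proposes to measure conditional validity by $V=\Var_X(P_D)$.
With $\alpha_D=1-\E_X(P_D)$, Cantelli's inequality gives
\begin{equation}
\label{cantelli}
\P_X\Bigl(P_D\ge 1-\alpha_D-\sqrt{V(1-\delta)/\delta}\Bigr)\ge1-\delta .
\end{equation}
The empirical version of \eqref{cantelli}, Theorem~2.5 of that paper, assumes an estimator of $p_D$ with uniform error $\delta_\varepsilon$ and adds at least $2\delta_\varepsilon$ to its variance.
A whole function is thus estimated to obtain one number.
We ask whether $V$ can be estimated when $p_D$ cannot, and whether other measures of conditional validity share this property.

An example shows why this might be possible.
If the residual is Laplace with an arbitrary scale $\sigma(X)$, then $1-P_D=e^{-q(X)/\sigma(X)}$.
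Squaring this quantity is the same as doubling $q$, so
\begin{equation}
\label{laplace}
V=\P\{|Y-f(X)|>2q(X)\mid D\}-\alpha_D^2 .
\end{equation}
The right-hand side involves only marginal miscoverage rates.

Theorem~\ref{identity} extends \eqref{laplace} to Gaussian and other noise shapes, and gives an upper bound for all residuals that are unimodal at zero.
Theorem~\ref{bias} shows that, in the Gaussian case, errors in $f$ enter only at fourth order.
Corollary~\ref{empirical} is the resulting finite-sample version of \eqref{cantelli}, and Theorem~\ref{known} treats an arbitrary $f$ when the noise level is known.
Theorems~\ref{limits} and~\ref{rates} prove that these results are optimal, and that no method based on attribute--coverage pairs is uniformly consistent in the Gaussian model.
Theorem~\ref{measures} shows that, in this model, an $L_p$ coverage error has a polynomial estimation rate only if $p$ is an even integer.
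None of the results assumes any regularity in $X$.

\subsection{Related work}

Conditional validity is usually assessed from the pairs $(X_i,{\bf 1}\{Y_i\in\Gamma_\alpha(X_i)\})$.
Examples include worst-slab coverage \citep{cauchois}, nearest-neighbour averages \citep{colombo} and trained classifiers \citep{braun,zhou}.
The excess risk of the target coverage (ERT) of \citet{braun} bounds the coverage error from below, whereas \eqref{cantelli} needs a bound from above.

\citet{lee} control the second moment of the conditional miscoverage using repeated labels at the same attribute.
With one label per attribute, \citet{barber} proves that distribution-free inference on conditional probabilities is severely limited.
Lemma~\ref{hiding} is a version of the construction behind such results.
Deconvolution has been used to correct marginal coverage under label noise \citep{cohen}.
We know of no earlier uniform rate for estimating $V$ that needs neither repeated labels nor an estimable $p_D$.

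The product formula in the proof of Theorem~\ref{identity} is known.
It defines the Kucharczak and Kendall convolutions in the theory of \citet{urbanik}; see \citet{jasiulis}.
We include a derivation for completeness.
Estimating an average over many parameters, each observed once, is also a classical empirical Bayes problem \citep{zhang}.

Theorem~\ref{known} uses the Fourier method of \citet{butucea} and \citet{pensky}.
For functionals of this type and Sobolev mixing densities, their bounds match up to logarithmic factors.
We allow arbitrary mixing distributions and determine the logarithm.
Theorem~\ref{measures} follows the polynomial approximation method of \citet{lepski} and \citet{cai}; the former found a similar role for even exponents in the white noise model.

\section{Method}

We condition on $f$ and $D$, assume $0<q<\infty$, and observe an independent i.i.d.\ evaluation sample of size $n$.
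Let $S=|Y-f(X)|/q(X)$, so that miscoverage is the event $S>1$.
A \emph{model} is a representation
\begin{equation}
\label{model}
Y-f(X)=b(X,W)+\sigma(X,W)Z ,
\end{equation}
where $X,W,Z$ are independent, $W$ is unobserved and uniform on $[0,1]$, and $b$ and $\sigma>0$ are arbitrary measurable functions.
The density of $Z$ is proportional to $\exp(-|z|^\beta/\beta)$ for a given $\beta\in[1,\infty)$, or uniform on $[-1,1]$ for $\beta=\infty$.
The model is \emph{pure} if $b$ and $\sigma$ do not depend on $W$.
Pure models with $\beta=2$ are the heteroskedastic Gaussian regressions, with $b(X)=\E(Y\mid X)-f(X)$.

The variable $W$ allows unknown, input-dependent noise shapes.
With $b=0$ and $\beta=2$, it gives all Gaussian scale mixtures, including Student, Laplace and logistic noise.
With $b=0$ and $\beta=\infty$, it gives every nonincreasing conditional density of $S$, since these are the scale mixtures of uniform densities.
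This covers the scores of all residuals with a density unimodal at zero.
Define
\[
M=\P(S>1\mid X,W),\qquad V_*=\Var(M).
\]
Since $1-P_D=\E(M\mid X)$, we have $\E(M)=\alpha_D$ and $V\le V_*$, with equality in pure models.

\subsection{Inflated intervals}

Each moment of $M$ is the marginal miscoverage of \eqref{interval} after its width is multiplied by a random factor.

\begin{theorem}[Inflation identity]
\label{identity}
For each $\beta\in[1,\infty]$ there are random variables $L_k\ge1$, independent of the data, such that every model with $b=0$ satisfies
\[
\E(M^k)=\P(S>L_k)=\E\{g_k(S)\},\qquad g_k(s)=\P(L_k<s),\quad k=1,2,\dots
\]
In particular, $V_*=\E\{g_2(S)\}-\alpha_D^2$, where
\[
g_2(s)=
\begin{cases}
{\bf 1}(s>2), & \beta=1,\\
\frac2\pi\arccos\bigl(\frac1{s^2-1}\bigr)\,{\bf 1}(s>\sqrt2), & \beta=2,\\
(1-s^{-2})\,{\bf 1}(s>1), & \beta=\infty .
\end{cases}
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{identity}]
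Let $H(u)=\P(|Z|>u)$.
We construct a random function $\Lambda(u,v)\ge\max(u,v)$, homogeneous of degree one, with
\begin{equation}
\label{product}
H(u)H(v)=\E\,H\{\Lambda(u,v)\},\qquad u,v>0 .
\end{equation}
For $\beta=1$, take $\Lambda=u+v$.
For $\beta=\infty$, take $\Lambda=\max\{u,v,(uv/U)^{1/2}\}$ with $U$ uniform on $[0,1]$.
If $u\le v\le1$, the right-hand side of \eqref{product} is $\int_v^1(1-uv/s^2)\dd s=(1-u)(1-v)$, and both sides vanish if $\max(u,v)>1$.

For $1<\beta<\infty$, the variable $G=|Z|^\beta/\beta$ is gamma with shape $a=1/\beta$.
It has the law of an exponential variable times an independent $B\sim\mathrm{Beta}(a,1-a)$, so $\P(G>y)=\E(e^{-y/B})$.
Shifting the gamma integral gives
\[
\P(G>x)e^{-c}=\E\{(1-c/G)^{a-1}{\bf 1}(G>x+c)\}.
\]
Set $c=y/B$, with $B$ independent of $G$, and integrate over $B$ given $G=t$.
The result is zero for $t\le x+y$.
For $t>x+y$, the substitution $z=y/t+(1-y/t)z'$ gives
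\[
\frac{\sin\pi a}{\pi}\int_{y/(t-x)}^1(z-y/t)^{a-1}(1-z)^{-a}\dd z
=\P\Bigl\{B>\frac{xy}{(t-x)(t-y)}\Bigr\}.
\]
Hence $\P(G>x)\P(G>y)=\P\{G>\tau(x,y)\}$, where $\tau(x,y)\ge x+y$ is the larger root $t$ of $B(t-x)(t-y)=xy$.
As $\tau$ is homogeneous, \eqref{product} holds with $\Lambda(u,v)=\tau(u^\beta,v^\beta)^{1/\beta}$.

Put $L_1=1$ and $L_{k+1}=\Lambda(L_k,1)$, using independent copies of $\Lambda$.
By induction, $H(c)^k=\E H(cL_k)$ for all $c>0$.
Take $c=q(X)/\sigma(X,W)$ and average over $(X,W)$.
The formulas for $g_2$ follow from $L_2=2$, $L_2=(1+B^{-1/2})^{1/2}$ with $B\sim\mathrm{Beta}(\frac12,\frac12)$, and $L_2=U^{-1/2}$, respectively.
\end{proof}

\subsubsection*{Inexact point predictors}

For Gaussian noise, a small bias affects $S$ almost exactly like an increase in $\sigma$.
Since Theorem~\ref{identity} holds for every $\sigma$, the second-order effect of the bias cancels.

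\begin{theorem}[Fourth-order bias]
\label{bias}
If $\beta=2$ and $\E\{(b/\sigma)^4\}\le\kappa^4$, then
\[
\bigl|\E\{g_2(S)\}-\E(M^2)\bigr|\le\tfrac23\kappa^4 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{bias}]
Condition on $(X,W)$ and put $r^2=b^2+\sigma^2$ and $a=|b|/r$.
Then $|b+\sigma Z|$ has the law of $r|A|$, where $A=a\xi+(1-a^2)^{1/2}Z$ and $\xi$ is an independent random sign.
By Mehler's formula, the density of $A$ relative to that of $Z$ is $\sum_j a^j\E\{\mathrm{He}_j(\xi)\}\mathrm{He}_j(\cdot)/j!$, where $\mathrm{He}_j$ are the monic Hermite polynomials.
Odd terms vanish, $\mathrm{He}_2(1)=0$ and $\mathrm{He}_4(1)=-2$.
Also, $\mathrm{He}_j(x)^2\le j!\,e^{x^2/2}$ for all $j$ and $x$ \citep{indritz}.
Orthogonality and $e^{1/2}<10/6$ give
\[
\chi^2(A\,\|\,Z)\le\frac{a^8}6+e^{1/2}\sum_{i\ge1}a^{8+4i}
\le\frac{a^8}6\sum_{l\ge0}\binom{l+3}3a^{2l}
=\frac{a^8}{6(1-a^2)^4}=\frac{(b/\sigma)^8}6 .
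\]
The conditional law of $S$ is therefore within total variation distance $\epsilon=(b/\sigma)^4/(2\sqrt6)$ of that of $S_0=r|Z|/q$.
By Theorem~\ref{identity}, $\E\{g_2(S_0)\}=\P(S_0>1)^2$.
Replacing $S_0$ by $S$ changes the left-hand side by at most $\epsilon$ and the right-hand side by at most $2\epsilon$.
Average over $(X,W)$ and use $3/(2\sqrt6)<2/3$.
\end{proof}

\subsection{Variance estimation}

From the evaluation scores, compute
\begin{equation}
\label{estimator}
\hat\theta=\frac1n\sum_{i=1}^ng_2(S_i),\qquad
\hat\alpha=\frac1n\sum_{i=1}^n{\bf 1}(S_i>1),\qquad
\hat V=\hat\theta-\hat\alpha^2 .
\end{equation}

\begin{corollary}[Empirical Cantelli bound]
\label{empirical}
Assume the conditions of Theorem~\ref{bias}, or let $\beta$ be arbitrary with $b=0$ and $\kappa=0$.
Then
\[
\E|\hat V-V_*|\le\tfrac32n^{-1/2}+\tfrac23\kappa^4 .
\]
For $\gamma>0$, let
\[
\bar\alpha=(\hat\alpha^{1/2}+\gamma)^2,\qquad
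\bar V=(\hat\theta^{1/2}+\gamma)^2-(\hat\alpha^{1/2}-\gamma)_+^4+\tfrac23\kappa^4 .
\]
With probability at least $1-3e^{-n\gamma^2}$, we have $V\le\bar V$ and, for all $\delta\in(0,1)$,
\[
\P_X\Bigl(P_D\ge1-\bar\alpha-\sqrt{\bar V(1-\delta)/\delta}\Bigr)\ge1-\delta .
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{empirical}]
Both $\hat\theta$ and $\hat\alpha$ average independent variables in $[0,1]$, so their standard deviations are at most $1/(2\sqrt n)$.
The first claim follows from Theorems~\ref{identity} and~\ref{bias}.
For such an average with mean $\theta$, the probability of deviating to $x$ or beyond is at most $e^{-n\,\mathrm{kl}(x,\theta)}$ \citep[Theorem~1]{hoeffding}, and the Bernoulli divergence satisfies $\mathrm{kl}(x,\theta)\ge(\sqrt x-\sqrt\theta)^2$.
With the stated probability, therefore, $(\E\hat\theta)^{1/2}\le\hat\theta^{1/2}+\gamma$ and $|\hat\alpha^{1/2}-\alpha_D^{1/2}|\le\gamma$.
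On this event, $\alpha_D\le\bar\alpha$ and $V\le V_*\le\bar V$.
Apply \eqref{cantelli}.
\end{proof}

\subsubsection*{Known noise level}

No condition on $f$ is needed if the labels contain Gaussian noise of known size, such as instrument error.
The next result thus applies to any bounded interval, with $f$ taken as its midpoint.

\begin{theorem}
\label{known}
Let $\beta=2$, let $\sigma=\sigma(X)$ be known, and let $b$ be arbitrary.
There are an estimator $\tilde V$ and an absolute constant $C$ such that, for $n\ge3$,
\[
\E|\tilde V-V_*|\le Cn^{-1/4}(\log n)^{-3/2}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{known}]
Condition on $(X,W)$ and measure $b$, $q$ and the residual $R=b+Z$ in units of $\sigma$.
Let $Z'$ be an independent copy of $Z$.
Both $b+Z$ and $b+Z'$ lie in $[-q,q]$ exactly when $|b+(Z+Z')/2|+|Z-Z'|/2\le q$.
Since $Z+Z'$ and $Z-Z'$ are independent,
\begin{equation}
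\label{half}
(1-M)^2=\E\,h(b+Z/\sqrt2),\qquad h(y)=\operatorname{erf}\{(q-|y|)_+\}.
\end{equation}
The derivative $h'$ has total variation $8/\sqrt\pi<5$ for every $q$.
Hence $h^*(\omega)=\int h(y)\cos(\omega y)\dd y$ satisfies $|h^*(\omega)|\le5\omega^{-2}$.
For $T\ge1$, define
\[
K(r)=h(r)+\frac1\pi\int_0^Th^*(\omega)(e^{\omega^2/4}-1)\cos(\omega r)\dd\omega ,
\]
so that $|K|\le CT^{-3}e^{T^2/4}$.
Fourier inversion and \eqref{half} give
\[
|\E K(R)-(1-M)^2|
=\frac1\pi\Bigl|\int_T^\infty h^*(\omega)(e^{-\omega^2/2}-e^{-\omega^2/4})\cos(\omega b)\dd\omega\Bigr|
\le4T^{-3}e^{-T^2/4}.
\]
Let $\tilde V=n^{-1}\sum_iK_i(R_i)-(1-\hat\alpha)^2$, where $K_i$ uses the half-width $q(X_i)/\sigma(X_i)$.
With $T^2=\log n$, the bias and standard deviation of the average are both $O(T^{-3}n^{-1/4})$.
The last term of $\tilde V$ contributes an error of at most $n^{-1/2}$.
\end{proof}

\subsection{Lower bounds}

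From now on, $\alpha<\frac12$, the known distribution of $X$ has no atoms, and $q$ is constant.
Unless stated otherwise, $q=\Phi^{-1}(1-\alpha/2)$, with $\Phi$ the standard normal distribution function.
The \emph{ideal model} $\beta=2$, $b=0$, $\sigma=1$ then has $P_D\equiv1-\alpha$.
Let $\cG_\kappa$ be the class of pure Gaussian models with
\[
\E\{(b/\sigma)^4\}\le\kappa^4,\qquad|\alpha_D-\alpha|\le n^{-1/2}.
\]
The second condition ensures that the lower bounds concern calibrated intervals.
Minimax risks refer to the expected absolute error, $\phi_v$ is the $N(0,v)$ density, and constants may depend on $\alpha$.

\begin{lemma}
\label{hiding}
For any model, there are random pure models $Q_J$, obtained by substituting a function of $X$ for $W$, with the following properties as $J\to\infty$.
The law of the sample, averaged over $Q_J$, converges in total variation to its original law.
The mean under $Q_J$ of any integrable $\psi(X,W)$ converges in probability to its original mean.
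\end{lemma}

\begin{proof}[Proof of Lemma~\ref{hiding}]
Split the attribute space into $J$ cells of equal probability, draw independent uniform $W_1,\dots,W_J$, and use $W_j$ on cell $j$.
The two sample laws agree when all attributes fall in different cells, which fails with probability at most $n^2/J$.
For bounded $\psi$, its mean under $Q_J$ is a sum of $J$ independent terms, with expectation $\E\psi$ and variance at most $\|\psi\|_\infty^2/J$.
The integrable case follows by truncation.
\end{proof}

Call a model \emph{admissible} for a class if $Q_J$ belongs to the class with probability tending to one.
Strict moment constraints, and the identities $b=0$ or $\sigma=1$, are preserved in this sense.
Suppose that two admissible models have sample laws within total variation distance $\frac12$, and that their values of $V_*$ differ by $\Delta$.
The risks of any estimator under these models sum to at least $\Delta/2$.
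Clipping the estimator to $[0,1]$ and applying Lemma~\ref{hiding} gives
\begin{equation}
\label{lecam}
\text{minimax risk over the class}\ \ge\ \Delta/4 .
\end{equation}
The same holds for the functional $\E|M-\alpha|^p$.
We also use the standard fact that a one-sample $\chi^2$ divergence of at most $1/(16n)$ implies total variation distances at most $n^{-1/2}/8$ for one sample and $\frac14$ for $n$ samples.

\begin{theorem}[Limits of certification]
\label{limits}
\leavevmode
\begin{enumerate}
\item[(a)] Consider the models with $b=0$ and a fixed $\beta$, or those of Theorem~\ref{known}.
If a statistic $U$ satisfies $\P(U\ge V)\ge1-\eta$ in all the pure models, then $\P(U\ge V_*)\ge1-\eta$ in all the models.
\item[(b)] If $\P(U\ge V)\ge1-\eta$ in all pure Gaussian models, with $b$ and $\sigma$ unrestricted, then $\P\{U\ge\alpha(1-\alpha)\}\ge1-\eta$ in the ideal model.
\item[(c)] Over $\cG_0$ and for every $n$, any estimator of $V$ based only on attribute--coverage pairs has worst-case risk at least $\alpha(1-\alpha)/4$.
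Any estimator $\hat p$, even one using the labels, has $\sup_{\cG_0}\E|\hat p(X)-p_D(X)|\ge\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{limits}]
For (a), the value of $V$ under $Q_J$ converges in probability to $V_*$.
Lemma~\ref{hiding} gives $\P(U\ge V_*-\epsilon)\ge1-\eta$ for every $\epsilon>0$, and we let $\epsilon\downarrow0$.

For (b), represent the ideal distribution by $b=\sqrt u\,\Phi^{-1}(W)$ and $\sigma^2=1-u$, and argue as in (a).
As $u\uparrow1$, $M$ tends to a Bernoulli variable with mean $\alpha$, so $V_*\to\alpha(1-\alpha)$.

For (c), take $b=0$ and a two-valued $\sigma(W)$ such that $M\in\{\epsilon,1-\epsilon\}$ and $\E(M)=\alpha$.
The attribute--coverage pairs have the same law as in the ideal model, so \eqref{lecam} gives the first claim as $\epsilon\downarrow0$.
With probability at least $1-n/J$, the cell of a new $X$ contains no sample point, and then its $W_j$ is independent of $X$ and the sample.
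The worst-case error of $\hat p$ is thus at least $\min_c\E|c-M|$, which tends to $\alpha$.
\end{proof}

Part (a) shows that the gap between $V$ and $V_*$ cannot be closed at any distribution.
Part (b) shows that some information on $b$ or $\sigma$ is necessary.
By part (c), an error bound valid throughout $\cG_0$ has $\delta_\varepsilon\ge\alpha$.
The correction $2\delta_\varepsilon$ then exceeds the model-agnostic variance bound $\alpha(1-\alpha)$, while \eqref{estimator} has error $O(n^{-1/2})$.

\begin{theorem}[Minimax rates]
\label{rates}
There is $c>0$ such that the following hold for $\kappa\in[0,1]$.
\begin{enumerate}
\item[(a)] The minimax risk for $V$ over $\cG_\kappa$ is at least $c(n^{-1/2}+\kappa^4)$.
\item[(b)] Let $\delta,t\in(0,c]$ and $\delta t^2\le c(n^{-1/2}+\kappa^4)$.
Suppose that, throughout $\cG_\kappa$, a procedure wrongly declares $\P_X(P_D\ge1-\alpha-t)\ge1-\delta$ with probability at most $\eta$.
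Then, in the ideal model, it makes this declaration with probability at most $\eta+\frac14$.
\item[(c)] Let $q_0=\Phi^{-1}(1-\alpha/4)$.
For all large $n$, there is $q\in[q_0,q_0+1]$ such that the minimax risk for $V$ over pure Gaussian models with $\sigma=1$ and $|\alpha_D-\alpha|\le n^{-1/2}$ is at least $c\,n^{-1/4}(\log n)^{-3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{rates}]
The function $m(b,v)=\P(|b+\sqrt vZ|>q)$ is smooth, even in $b$, and satisfies $\partial_vm=\frac12\partial_b^2m$.
Near $(0,1)$, therefore,
\begin{equation}
\label{expansion}
m(b,v)=\alpha+q\phi_1(q)(b^2+v-1)+O\{b^4+(v-1)^2\}.
\end{equation}
Use $W$ to modify the ideal model with probability $\lambda$.
In model I, the modification sets $\sigma^2=1\pm u$ with a random sign.
In model II, it sets $b=\sqrt uN$ and $\sigma^2=1-u$, with $N$ standard normal.
By \eqref{expansion}, there are $c_1>0$ and $u_0\in(0,\frac12)$ such that, in both models and for $0<u\le u_0$,
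\begin{equation}
\label{spread}
\P(M\ge\alpha+c_1u)\ge c_1\lambda,\qquad\P(M\le\alpha-c_1u)\ge c_1\lambda .
\end{equation}
For model II, use the events $2\le|N|\le3$ and $|N|\le\frac12$.
In particular, $V_*\ge c_1^3\lambda u^2$.

Model II has the same law of $(X,Y)$ as the ideal model, and $\E\{(b/\sigma)^4\}<12\lambda u^2$.
For model I, the Gaussian integral
\begin{equation}
\label{gram}
\int\phi_{1+u}\phi_{1+u'}/\phi_1=(1-uu')^{-1/2}
\end{equation}
shows that its $\chi^2$ divergence from the ideal model is
\[
\lambda^2\{\tfrac12(1-u^2)^{-1/2}+\tfrac12(1+u^2)^{-1/2}-1\}\le\lambda^2u^4 .
\]
Put $r=\max(n^{-1/2},\kappa^4)/12$.
Choose model I if $n^{-1/2}\ge\kappa^4$ and model II otherwise.
Whenever $\lambda u^2\le r$, the chosen model is admissible for $\cG_\kappa$, and its sample law is within $\frac14$ of the ideal one.

Taking $\lambda=r$ and $u=u_0$ in \eqref{lecam} proves (a).
For (b), take $\lambda=2\delta/c_1$ and $u=2t/c_1$, which is allowed if $c$ is small.
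By \eqref{spread}, $\P(M>\alpha+t)\ge2\delta$, so the declaration is false for $Q_J$ with probability tending to one.
It is thus made with probability at most $\eta$ in the chosen model, and at most $\eta+\frac14$ in the ideal one.

For (c), let $T^2=s=1+\log(16n)$, $T'=Ts/(s+\frac12)$ and $b_0=-\pi/(2T')$.
For large $n$, we can choose $q\in[q_0,q_0+1]$ with $\cos(qT')=-1$.
Define two models with $\sigma=1$ in which, with probability $\alpha/2$, the bias has density
\[
\phi_s(b-b_0)\,[1\pm\sin\{T(b-b_0)\}].
\]
Otherwise, it equals a constant chosen so that the average of the two models has miscoverage $\alpha$.
This constant exists because $m(\cdot,1)$ takes all values in $[\alpha/2,1)$.

Conditioning a Gaussian summand on the sum gives
\[
[\{\phi_s\sin(T\cdot)\}*\phi_v](y)=d_v\,\phi_{s+v}(y)\sin\frac{Tsy}{s+v},
\qquad d_v=\exp\Bigl\{-\frac{T^2sv}{2(s+v)}\Bigr\},
\]
and $1\le d_ve^{vT^2/2}\le e^{v^2/2}$.
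Taking $v=1$, each model has $\chi^2$ divergence at most $d_1^2\le1/(16n)$ from their average.
Both are therefore admissible, and their sample laws are within $\frac12$ of each other.

Taking $v=\frac12$ and using \eqref{half}, their values of $\E\{(1-M)^2\}$ differ by
\[
\frac{\alpha\,d_{1/2}}{\{\pi(2s+1)\}^{1/2}}\int h(y)\psi(y)\cos(T'y)\dd y,
\qquad\psi(y)=e^{-(y-b_0)^2/(2s+1)} .
\]
On $[-q,q]$, $\psi$ tends to one uniformly and its first three derivatives are bounded.
The function $h'$ jumps by $2/\sqrt\pi$ at $\pm q$ and by $-4e^{-q^2}/\sqrt\pi$ at zero.
Integrating by parts three times on $[-q,0]$ and $[0,q]$, the integral equals
\[
\frac4{\sqrt\pi\,T'^2}\bigl\{e^{-q^2}-\cos(qT')+o(1)\bigr\}\ge T^{-2}
\]
for large $n$.
The difference is thus at least a constant times $T^{-3}n^{-1/4}$.
The values of $(1-\alpha_D)^2$ differ only by $O(n^{-1/2})$, so \eqref{lecam} proves (c).
\end{proof}

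In the ideal model and at any fixed confidence level, Corollary~\ref{empirical} makes the declaration in (b) with high probability once $\delta t^2\ge C(n^{-1/2}+\kappa^4)$ for a large constant $C$.
For small $\delta$ and $t$, passing through the variance and Cantelli's inequality therefore loses only a constant factor against all other certification methods.

\subsection{Comparing measures of conditional validity}

Alternatives to $V$ include the worst-case coverage $\operatorname{ess\,inf}_XP_D$ and the errors $E_p=\E_X|P_D-(1-\alpha)|^p$.
The cases $p=1,2$ are the $L_1$-ERT and $L_2$-ERT of \citet{braun}.

\begin{theorem}
\label{measures}
Fix $p\ge1$.
As $n\to\infty$, the minimax risk for $E_p$ over $\cG_0$ is of exact order $n^{-1/2}$ if $p$ is an even integer, and $(\log n)^{-p}$ otherwise.
The minimax risk for $\operatorname{ess\,inf}_XP_D$ is at least $(1-\alpha)/4$.
\end{theorem}

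\begin{proof}[Proof of Theorem~\ref{measures}]
Let $e_d(F)$ be the error of the best uniform approximation of $F$ on a compact interval by polynomials of degree $d$.
We use three classical results.
On an interval centred at zero, $e_d(|u|^p)\asymp d^{-p}$ unless $p$ is even \citep{bernstein}.
If $F^{(k)}$ is H\"older with exponent $\zeta\in(0,1]$, then $e_d(F)=O(d^{-k-\zeta})$, by Jackson's theorem.
For continuous $F$, there are probability measures $\nu_0,\nu_1$ on the interval with the same first $d$ moments and $\int F\dd(\nu_1-\nu_0)=2e_d(F)$; this is the duality used by \citet{lepski}.

By Theorem~\ref{identity}, the mean of a polynomial $\sum_ka_kM^k$ can be estimated without bias and with standard deviation at most $n^{-1/2}\sum_k|a_k|$.
This proves the upper bound for even $p$.
For other $p$, approximate $|x-\alpha|^p$ on $[0,1]$ with error $O(d^{-p})$.
The approximating polynomials are uniformly bounded on $[0,1]$, so $\sum_k|a_k|=O(A^d)$ for an absolute constant $A>1$.
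Taking $d=\lfloor\log n/(4\log A)\rfloor$ gives risk $O\{(\log n)^{-p}+n^{-1/4}\}$.

For the lower bound with even $p$, mix the ideal model with any model that has $b=0$, $\sigma=\sigma(W)$, $\E(M)=\alpha$ and $V_*>0$.
The weights $\frac12$ and $\frac12+n^{-1/2}/8$ give $\chi^2$ divergence at most $1/(16n)$, and values of $\E|M-\alpha|^p$ that differ by order $n^{-1/2}$.
Apply \eqref{lecam}.

For other $p$, consider $F(u)=|m(0,1+u)-\alpha|^p$ on $[-\frac12,\frac12]$.
Since $m(0,\cdot)$ is analytic with positive derivative, $F(u)=|u|^pF_1(u)$ with $F_1$ positive and analytic.
Jackson's theorem gives $e_d\{F-F_1(0)|u|^p\}=O(d^{-p-1})$, so $e_d(F)\asymp d^{-p}$.
Take the corresponding $\nu_0,\nu_1$ and put $\pi_i=\int\phi_{1+u}\dd\nu_i(u)$.
Expanding \eqref{gram} in powers of $uu'$,
\[
\int\frac{(\pi_1-\pi_0)^2}{\phi_1}
=\sum_{j>d}\binom{2j}j4^{-j}\Bigl\{\int u^j\dd(\nu_1-\nu_0)\Bigr\}^2\le\tfrac43\,4^{-d}.
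\]
By the Cauchy--Schwarz inequality, $\pi_0$ and $\pi_1$ are within total variation distance $2^{-d}$.
Set $d=\lceil\log_2(2n)\rceil$.
In model $i$, let $b=0$ and draw $\sigma^2-1$ from $\nu_i$ with probability $\alpha/2$.
Otherwise, let $\sigma$ equal a common constant chosen to give model $0$ miscoverage $\alpha$.
Both models are admissible, their sample laws are within $\frac12$, and their values of $\E|M-\alpha|^p$ differ by $\alpha e_d(F)$.
Apply \eqref{lecam}.

For the last claim, compare the ideal model with one in which $\sigma$ is arbitrarily large on an attribute set of probability $1/(2n)$.
\end{proof}

Over $\cG_0$, accuracy $\epsilon$ therefore requires $\Theta(\epsilon^{-2})$ samples for the variance and $\exp\{\Theta(1/\epsilon)\}$ samples for $L_1$-ERT.

\section{Numerical illustration}

Table~\ref{table} shows the cost of weaker noise assumptions for a perfectly calibrated homoskedastic predictor.
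The entries are evaluations of Theorem~\ref{identity}; we report no experiments on data.

\begin{table}[ht]
\centering
\caption{Population bounds for $\alpha_D=0.05$ and $b=0$, when the true variance is zero.
The last column is the coverage guaranteed for $90\%$ of the inputs.
It uses \eqref{cantelli}, except in the last row, where the Markov bound of \citet{colombo} is stronger.}
\label{table}
\begin{tabular}{llcc}
\toprule
True noise & Assumption & Variance bound & Coverage bound\\
\midrule
Gaussian & Gaussian scale mixture & $0$ & $0.95$\\
Gaussian & Unimodal & $0.010$ & $0.64$\\
Laplace & Laplace scale mixture & $0$ & $0.95$\\
Laplace & Gaussian scale mixture & $0.006$ & $0.72$\\
Laplace & Unimodal & $0.015$ & $0.58$\\
Any & None & $0.0475$ & $0.50$\\
\bottomrule
\end{tabular}
\end{table}

For a finite-sample version of the first row, take $n=10^4$ and $95\%$ confidence in Corollary~\ref{empirical}.
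When $\hat\theta$ and $\hat\alpha$ equal their expectations, $\bar V\approx0.003$ and the coverage bound is about $0.77$.

\section{Discussion}

Coverage indicators discard the amount by which an interval misses its label.
Under a noise-shape assumption, these amounts determine $V_*$, however irregularly the noise depends on the attributes.
The estimator \eqref{estimator} needs no auxiliary training set or tuning parameter, and the intervals keep their distribution-free marginal guarantee because they are not modified.

The conditional bounds are not distribution-free.
They require a noise class and, for certification, a bound on $\kappa$ or a known noise level; Theorem~\ref{limits} shows that information of this kind cannot be dispensed with.
Our rates are also worst-case statements.
\citet{braun} find empirically that classifiers recover $L_1$-ERT more easily than $L_2$-ERT.
Theorem~\ref{measures} shows that the order is reversed, by an exponential margin, over a class in which the coverage function cannot be learned.
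The minimax rate for non-Gaussian noise combined with an inexact point predictor remains open.

\end{document}
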